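# The limits of geometric water rights in river basins with random inflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how equally water rights can be assigned under the axioms behind the geometric rules of Martínez and Moreno-Ternero. Inflows are independent, identically distributed and bounded, with a smooth density and an unknown scale. A rule is judged by its expected quadratic inequality at the worst scale. On every tree-shaped basin, we prove a lower bound for all measurable rules satisfying upstream invariance and partial-implementation invariance. For each $\varepsilon>0$, a geometric rule meets it up to a factor $1+\varepsilon$ and an additive constant per headwater. On a linear river with $n$ agents and coefficient of variation $\sigma$, the optimal loss is asymptotic to $3(\pi\sigma^2/2)^{2/3}n^{1/3}$, which is achieved by making the expected flow follow a cycloid. If either axiom is dropped, it has order $\log n$.

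## 1 Introduction

The water that reaches a river varies from place to place and from year to year, whereas the agreements that divide it are meant to last. An agreement must therefore specify rights for many possible flows (e.g., Kilgour and Dinar, 2001; Ambec et al., 2013).

Martínez and Moreno-Ternero (2026a) propose *geometric rules*, under which each agent keeps a fixed fraction of the water at its disposal and lets the rest go. They derive these rules from three axioms. *Upstream invariance* prevents an inflow from affecting agents it cannot reach. *Partial-implementation invariance* requires that awards be confirmed if the rule is reapplied after upstream agents have been served. *Scale invariance* requires that rights be rescaled along with inflows.

We ask how much inequality these axioms impose, and whether a nonlinear rule could impose less. We consider agents who differ only in their location in a tree-shaped basin. Their inflows are independent draws from a bounded distribution with a smooth density, multiplied by a common factor that measures how wet the year is. The rule is chosen without knowing this factor. Its loss is the expected sum of squared relative deviations of rights from the mean inflow, at the least favorable factor.

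Our main result is that, by this standard, geometric rules can hardly be improved while the first two axioms are kept. We bound the loss of every measurable rule satisfying those axioms in terms of a deterministic convex program. A geometric rule meets the bound up to a factor $1+\varepsilon$ and an additive constant per headwater, uniformly over all basins. The lower bound assumes no scale invariance, continuity or monotonicity.

The reason is informational. Under the two axioms, an agent's award depends on one number, the water at its disposal. That number must reveal how wet the year is, despite the local shocks it has accumulated. It can do so accurately only if the flow is large. But a large flow must be withheld from upstream agents and handed to downstream ones, which is itself unequal.

The resulting loss can be read from the map. If the longest watercourse ending at agent $i$ contains $h_i$ agents, the optimal loss has order $\sum_i h_i^{-2/3}$. If either of the two axioms is dropped, a loss of order at most $\sum_i h_i^{-1}$ is attainable.

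On a linear river with $n$ agents, the results also rank the families that Martínez and Moreno-Ternero characterize. The best multi-parameter geometric rule has a loss of order $n^{1/3}$, the best single-parameter rule of order $n^{2/3}$, and the serial rule of order $n$. We obtain the leading constant in each case.

Section 2 sets up the model and Section 3 states the results. Section 4 illustrates them, and Section 5 discusses related work. The proofs are in the Appendix.

## 2 The model

A **basin** $T$ is a tree on a set $N$ of $n$ **agents**, directed towards one of them, the **mouth**. We write $j\prec i$ if $j$ is strictly upstream of $i$. A **headwater** has no agent upstream, and $k$ denotes the number of headwaters. A **linear river** is the basin $1\prec2\prec\dots\prec n$.

Given **inflows** $e\in\mathbb R^N_+$ and awards $x\in\mathbb R_+^N$, the **disposable inflow** of agent $i$ is
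$$r_i=e_i+\sum_{j\prec i}(e_j-x_j).$$
We call $x$ an **allocation** if $x_i\le r_i$ for each $i$, with equality at the mouth. A **rule** is a Borel map $R$ that selects an allocation for each $e$.

The **height** $h_i$ is the number of agents on the longest path ending at $i$. Let
$$\Phi(T)=\sum_{i\in N}h_i^{-2/3},\qquad \Psi(T)=\sum_{i\in N}h_i^{-1}.$$
Link each agent that is not a headwater to one immediate predecessor of greatest height. This partitions $N$ into $k$ paths, called **streams**. The $j$-th agent of a stream has height $j$.

**Example 1.** In the six-country Nile basin of Martínez and Moreno-Ternero (2026a), one stream consists of Tanzania, Uganda, South Sudan, Sudan and Egypt, with heights $1,\dots,5$. The other consists of Ethiopia, with height 1.

### 2.1 Rules

**Geometric rules.** For $\alpha\in[0,1]^N$, equal to 1 at the mouth, $R^\alpha_i(e)=\alpha_ir_i$. The rule is **single-parameter** if $\alpha_i=\gamma$ for all agents other than the mouth.

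A **unit allocation** is an allocation $b$ for the inflows $(1,\dots,1)$. Its disposable inflows are
$$d_i(b)=1+\sum_{j\prec i}(1-b_j)\ge1.$$
The geometric rule **generated by** $b$ has $\alpha_i=b_i/d_i(b)$. It selects $b$ when all inflows equal 1.

**Equal-transfer rules.** On a linear river, for $\delta\in[0,1]^{n-1}\times\{1\}$,
$$R_i^\delta(e)=\delta_ie_i+\sum_{j<i}\frac{(1-\delta_j)e_j}{n-j}.$$
This family includes the **serial rule**, $R^S_i(e)=\sum_{j\le i}e_j/(n-j+1)$.

### 2.2 Axioms

On a linear river, the following are the axioms of Martínez and Moreno-Ternero (2026a).

**Scale invariance.** For each $e$ and each $\rho\ge0$, $R(\rho e)=\rho R(e)$.

**Upstream invariance.** For each $i$, $R_i(e)$ depends only on $e_i$ and $(e_j)_{j\prec i}$.

**Partial-implementation invariance.** Given $e$ and $i$, obtain $e'$ by setting the inflows upstream of $i$ to zero and replacing $e_i$ with the disposable inflow of $i$ at $R(e)$. Then $R_j(e')=R_j(e)$ for each $j\not\prec i$.

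In a branching basin, our version of upstream invariance also excludes dependence on parallel tributaries.

We call a rule **invariant** if it satisfies the last two axioms. As in Lemma 1 of Martínez and Moreno-Ternero (2026a), these are exactly the rules of the form
$$R_i(e)=f_i(r_i).\tag{1}$$
Indeed, let $f_i(r)$ be the award of $i$ when its inflow is $r$ and all other inflows are zero. Applying the two axioms in turn gives $R_i(e)=R_i(e')=f_i(r_i)$. The converse is immediate. Adding scale invariance makes each $f_i$ linear and gives the geometric rules.

### 2.3 Random inflows

Inflows are $e_i=\rho\xi_i$, where $\rho>0$ is the **scale**. We assume the following throughout.

**Assumption.** The $\xi_i$ are independent copies of a bounded variable $\xi\ge0$ with mean 1 and variance $\sigma^2>0$. It has a density $\varphi$ such that $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, with square-integrable derivative.

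Rescaled beta distributions with both parameters above 2 are examples. The **loss** of a rule is
$$L(R)=\sup_{\rho>0}L(R,\rho),\qquad\text{where}\quad L(R,\rho)=\mathbb E\sum_{i\in N}\Big(\frac{R_i(e)}{\rho}-1\Big)^2 .$$
This is a measure of inequality. Because no water is wasted, $L(R,\rho)-\sigma^2$ is the expected sum of squared differences over all unordered pairs of awards, divided by $n\rho^2$.

Let $V(T)$ be the infimum of $L(R)$ over invariant rules, and $V^g(T)$ its minimum over geometric rules.

## 3 The results

### 3.1 The main bounds

Let $a=\sigma^2/2$. For each unit allocation $b$, define
$$F(b)=\sum_{i\in N}(b_i-1)^2+\sum_{i\in N}\frac{a}{d_i(b)},\qquad A(T)=\min_bF(b).$$
The first sum is the cost of building up a flow, and the second is the cost of the risk that remains. Our first result says that this convex program governs both invariant and geometric rules.

**Theorem 1.** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and the distribution of $\xi$, such that every basin $T$ with $k$ headwaters satisfies*
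$$(1-\varepsilon)A(T)-C_\varepsilon k\ \le\ V(T)\ \le\ V^g(T)\ \le\ (1+\varepsilon)A(T)+C_\varepsilon k.$$

The next result removes the additive term at the price of a constant factor. It also shows that any fixed amount of uncertainty about the scale suffices.

**Theorem 2.** *There are $c,C>0$, depending only on the distribution of $\xi$, such that every basin satisfies*
$$c\,\Phi(T)\le V(T)\le V^g(T)\le C\,\Phi(T).$$
*Moreover, for each $K>0$ there is $c_K>0$, depending only on $K$ and that distribution, such that for every basin, every invariant rule $R$ and every $\rho_0>0$,*
$$\frac1K\int_0^KL(R,\rho_0\exp s)\,ds\ \ge\ c_K\,\Phi(T).$$

Together, the theorems give $V^g(T)/V(T)\to1$ along every sequence of basins with $\Phi(T)/k\to\infty$.

### 3.2 Linear rivers

On a linear river, the program can be solved up to a bounded error. Define a cycloid $c:[0,n]\to\mathbb R_+$ by
$$t=\frac n{2\pi}(\omega-\sin\omega),\qquad c(t)=\bar c\,\sin^2\frac\omega2,\qquad \bar c=\Big(\frac{an^2}{\pi^2}\Big)^{1/3},\qquad \omega\in[0,2\pi].$$
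The **cycloidal rule** is the geometric rule generated by the unit allocation in which agent $i$ passes on $\min\{i,c(i)\}$.

**Theorem 3.** *On a linear river, as $n\to\infty$, the values $V(T)$ and $V^g(T)$ and the loss of the cycloidal rule are all asymptotic to*
$$3\Big(\frac{\pi\sigma^2}{2}\Big)^{2/3}n^{1/3}.$$

Martínez and Moreno-Ternero obtain the single-parameter rules by adding an axiom called *equal sources*. They obtain the equal-transfer rules by replacing partial-implementation invariance with *downstream impartiality*. Both steps change the order of the loss.

**Theorem 4.** *On a linear river:*

1. *The least loss of a single-parameter geometric rule is asymptotic to $3(\sigma^2n/4)^{2/3}$.*
2. *Each equal-transfer rule has loss at least $\lfloor n/4\rfloor\min\{1,\sigma^2\}/9$. The serial rule has loss $n+(\sigma^2-1)\Psi(T)$.*

### 3.3 Dropping an axiom

The lower bound needs both invariance axioms, as well as uncertainty about the scale.

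**Theorem 5.** *There is $C$, depending only on $\sigma$, such that the following hold in every basin.*

1. *Some rule satisfying scale invariance and partial-implementation invariance has loss $\sigma^2\Psi(T)$. On a linear river, no rule has a smaller loss.*
2. *Some rule satisfying scale invariance and upstream invariance has loss at most $C\,\Psi(T)$.*
3. *For each $\rho_0>0$, some invariant rule has $L(R,\rho_0)\le C\,\Psi(T)$.*

The first statement is a direct consequence of a formula of Soloff et al. (2019). The other two use explicit nonlinear rules.

## 4 Application. Long rivers and branching basins

Consider a linear river with 1,000 irrigators and $\sigma=1/2$. Under the cycloidal rule, the expected flow peaks at about 23 times the mean inflow. Agents 91, 500 and 909 keep roughly 7%, 4% and 8% of their disposable inflows. The table reports losses. Starred entries are the leading terms in Theorems 3 and 4.

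| Rule | Order of the loss | Value at $n=1000$ |
|---|---|---|
| Best unrestricted rule | $\log n$ | 1.9 |
| Cycloidal | $n^{1/3}$ | 16* |
| Best single-parameter geometric | $n^{2/3}$ | 47* |
| No transfers | $n$ | 250 |
| Serial | $n$ | 994 |

The serial rule removes almost all risk, but it treats identical agents very differently according to their location.

Now let $k$ branches of $\ell$ agents each flow into a common mouth. The optimal loss of an invariant rule has order $k\ell^{1/3}$, whereas $O(k\log\ell)$ is attainable if either axiom is dropped. Geometric rules are asymptotically optimal among invariant rules as $\ell\to\infty$, uniformly in $k$.

At the other extreme, suppose that a fixed proportion of agents are headwaters. A headwater cannot be compensated for a low inflow, so every rule has a loss of order at least $n$. In such basins, the axioms cost at most a constant factor.

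## 5 Discussion

The axiomatic study of river sharing goes back to Ambec and Sprumont (2002). The closest work to ours is Martínez and Moreno-Ternero (2024, 2026a), from which we take the linear model, the rules and the axioms. Partial-implementation invariance originates in Dietzenbacher et al. (2024). Geometric rules have also been characterized for hierarchies (Hougaard et al., 2017) and for river pollution (Martínez and Moreno-Ternero, 2026b). Theorem 1 offers a different reason to use them, in which performance at an unknown scale replaces scale invariance. Averaging over a long range of scales to reach such a conclusion is the idea of the Hunt–Stein theorem in statistics.

If location is read as time, a linear river is a storage problem. The best unrestricted rule is then the classical mass-curve solution (see Klemeš, 1979). Single-parameter rules correspond to the fixed-fraction policies of Shaviv and Özgür (2016). Berry and Gallager (2002) and Onyeze et al. (2025) prove trade-offs between the size of a buffer and the regularity of withdrawals when the statistics of supply are known. In our model storage is free, the network may branch, and the obstacle is that the flow is an agent's only information about the scale. The use of a controlled state as a signal goes back to Witsenhausen (1968), in whose example nonlinear policies beat linear ones.

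Our proof uses the entropy inequalities of Stam (1959) and Otto and Villani (2000), a version of de Bruijn's identity, and a standard sequential bound on Hellinger distance. The continuous limit of $F$ on a line is the action of a radial Kepler orbit, whose minimization is classical (see Gordon, 1977). This explains the cycloid.

The results concern quadratic loss and identically distributed inflows, so they do not prescribe shares for the Nile. We do not know whether the lower bound holds for all measurable invariant rules when inflows are discrete.

## 6 Appendix. Proofs of the results

Unless indicated otherwise, constants depend only on the distribution of $\xi$. We omit $T$ from the notation. Unit allocations form a compact convex set, on which each $d_i$ is affine and $F$ is convex.

We use a reference unit allocation $b^0$, with disposable inflows $d^0$. In it, the $j$-th agent of a stream $P$ of length $\ell$ passes on $\min\{j,\ell-j\}^{2/3}$, so no stream feeds another.

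Along $P$, we have $d^0_j=1+(s-1)^{2/3}\ge s^{2/3}$ for $s=1+\min\{j-1,\ell-j+1\}$, and each $s$ occurs at most twice. Likewise, each nonzero $|b_j^0-1|$ has the form $s^{2/3}-(s-1)^{2/3}\le s^{-1/3}$, and each $s\le\ell$ occurs at most twice. Hence, for every $B\subseteq P$,
$$\sum_{i\in P}(b_i^0-1)^2\le6\ell^{1/3},\qquad\sum_{i\in B}\frac1{d_i^0}\le6|B|^{1/3},\qquad\sum_{i\in P}\frac1{(d_i^0)^2}\le8.\tag{2}$$
Note also that $k\le\sum_P|P|^{1/3}\le\Phi$.

We begin with five lemmas. The first estimates the program.

**Lemma 1.** *There is $c_1>0$ such that $c_1\Phi\le A\le F(b^0)\le6(1+a)\Phi$.*

*Proof.* The upper bound follows from (2). Let $\theta=\min\{1,(9a)^{-1/3}\}$ and $\lambda_i=\theta h_i^{-2/3}\le1$. For each unit allocation $b$,
$$\frac1{d_i}\ge2\lambda_i-\lambda_i^2d_i\ge\lambda_i-\lambda_i^2\sum_{j\prec i}(1-b_j).$$
Heights increase strictly downstream, so $\Lambda_j:=\sum_{i\succ j}\lambda_i^2\le3\theta^2h_j^{-1/3}$. Therefore
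$$F(b)\ge a\sum_i\lambda_i+\sum_j\big[(1-b_j)^2-a\Lambda_j(1-b_j)\big]\ge a\theta\Phi-\frac{a^2}4\sum_j\Lambda_j^2\ge\frac34a\theta\,\Phi.\qquad\square$$

**Lemma 2.** *For each $\varepsilon>0$, the geometric rule generated by $b$ has loss at most $(1+\varepsilon)F(b)+C_\varepsilon\sum_id_i(b)^{-2}$.*

*Proof.* Take $\rho=1$, and write $u_i=b_i-1$ and $q_i=d_i-b_i$. By linearity, the award of $i$ has mean $b_i$ and its disposable inflow has mean $d_i$.

Write the variance of the disposable inflow as $\sigma^2\nu_id_i^2$. It is a linear combination of the $\xi_j$ with coefficients in $[0,1]$ that sum to $d_i$, so $\nu_i\le1/d_i$. The award and the outflow have variances $\sigma^2\nu_ib_i^2$ and $\sigma^2\nu_iq_i^2$. By independence,
$$\nu_id_i^2=1+\sum_j\nu_jq_j^2,$$
where $j$ runs over the immediate predecessors of $i$. Divide by $d_i$, use $d_i\ge1+q_j$, and sum over $i$. As the mouth has no outflow, we obtain
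$$\sum_i\nu_i\Big(d_i-\frac{q_i^2}{1+q_i}\Big)=\sum_i\nu_i\Big(2+u_i-\frac1{1+q_i}\Big)\le\sum_i\frac1{d_i}.$$
Now $2b_i^2=2+4u_i+2u_i^2$. Also $1/(1+q_i)\le1/d_i+|u_i|$, because $1+q_i=d_i-u_i$. Thus the loss satisfies
$$\sum_iu_i^2+a\sum_i2\nu_ib_i^2\ \le\ F(b)+a\sum_i\Big(\frac1{d_i^2}+\frac{4|u_i|}{d_i}+\frac{2u_i^2}{d_i}\Big).$$
We have $4a|u_i|/d_i\le\varepsilon u_i^2/2+C_\varepsilon d_i^{-2}$. If $d_i\ge4a/\varepsilon$, then $2au_i^2/d_i\le\varepsilon u_i^2/2$. Otherwise, $|u_i|\le d_i$ gives $2au_i^2/d_i\le2ad_i\le C_\varepsilon d_i^{-2}$. Since $\sum_iu_i^2\le F(b)$, the lemma follows. $\square$

For a variable with density $p$, let $\mathsf H=-\int p\ln p$ be its entropy and $J=\int(p')^2/p$ its Fisher information. In the next three lemmas, $Z$ is a centered normal variable with variance $\tau$, independent of everything else.

**Lemma 3.** *Let $X$ and $X'$ be bounded random variables, and let $\xi$ be independent of $X$. Then, with $C$ independent of $X$ and $\tau$:*

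*(a)* $\mathsf H(X'+Z)\le\mathsf H(X+Z)+\sqrt{\operatorname{Var}(X'-X)\,J(X+Z)}$;

*(b)* $\mathsf H(X+\xi+Z)\ge\mathsf H(X+Z)+aJ(X+Z)-C\tau^{-3/2}$;

*(c)* $J(X+Z)\ge2\pi\exp\big(1-2\mathsf H(X+Z)\big)$.

*Proof.* Part (c) is the inequality of Stam (1959).

Part (a) is a case of the HWI inequality of Otto and Villani (2000), and we recall its proof. Let $Y=X+Z$, with density $p$, and $Y'=X'+Z-\mathbb E(X'-X)$. Let $t$ be the increasing map for which $t(Y)$ has the law of $Y'$. It is smooth, and $t(y)-y$ is bounded because $Y'-Y$ is. A change of variables and an integration by parts give
$$\mathsf H(Y')-\mathsf H(Y)=\mathbb E\ln t'(Y)\le\mathbb E[t'(Y)-1]=-\mathbb E\Big[(t(Y)-Y)\frac{p'(Y)}{p(Y)}\Big].$$
The increasing coupling minimizes mean square distance, so $\mathbb E(t(Y)-Y)^2\le\operatorname{Var}(X'-X)$. The Cauchy–Schwarz inequality gives (a).

For (b), let $\zeta=\xi-1$ and let $g$ be the density of $Z$. For $\lambda\in[0,1]$, define $\eta(\lambda)=\mathsf H(X+\lambda\zeta+Z)$ and
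$$p_{r,s}(z)=\mathbb E\big[\zeta^rg^{(s)}(z-X-\lambda\zeta)\big],\qquad p=p_{0,0}.$$
Then $\partial_\lambda^rp=(-1)^rp_{r,r}$ and $\partial_zp_{r,s}=p_{r,s+1}$. The ratio $p_{r,s}(z)/p(z)$ is the conditional expectation of $\zeta^rg^{(s)}(Z)/g(Z)$ given $X+\lambda\zeta+Z=z$. For $r,s\le3$, its norm in $L^3(p)$ is therefore at most $C\tau^{-s/2}$.

All these functions have Gaussian tails, so we may differentiate under the integral and integrate by parts:
$$\eta'=\int p_{1,1}\ln p,\qquad\eta''=-\int p_{2,2}\ln p-\int\frac{p_{1,1}^2}p,$$
$$\eta'''=-\int\frac{p_{3,2}\,p_{0,1}}p+3\int\frac{p_{2,2}\,p_{1,1}}p-\int\frac{p_{1,1}^3}{p^2}.$$
By Hölder's inequality, $|\eta'''|\le C\tau^{-3/2}$. At $\lambda=0$, independence gives $p_{1,1}=0$ and $p_{2,2}=\sigma^2p''$. Hence $\eta'(0)=0$ and $\eta''(0)=\sigma^2J(X+Z)$. Taylor's formula gives (b). $\square$

The next lemma says that small adjustments cannot hide information in the fine detail of a flow. Let $\mathrm{TV}$ denote total variation distance between laws.

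**Lemma 4.** *Let $Y=\sum_{j=1}^m(\xi_j-u_j)$, where $u_j$ is a Borel function of $\xi_1,\dots,\xi_{j-1}$, and let $D=\sum_j\mathbb Eu_j^2$. Then*
$$\mathrm{TV}(Y,Y+Z)\le C\big(D^{1/3}+\sqrt{\tau/m}\big).$$

*Proof.* Let $I=\int((\sqrt\varphi)')^2$ and $Y^0=\sum_j\xi_j$. The affinity of two densities is the integral of the square root of their product. For a constant $u$, the affinity of $\varphi$ and $\varphi(\cdot+u)$ is
$$1-\tfrac12\big\|\sqrt{\varphi(\cdot+u)}-\sqrt\varphi\big\|_2^2\ge1-Iu^2/2.$$
The variables $s_j=\xi_j-u_j$ determine the $\xi_j$ recursively. So $u_j$ is a function of $s_1,\dots,s_{j-1}$, and $(s_j)$ has density $\prod_j\varphi(s_j+u_j)$.

Suppose first that $\sum_ju_j^2\le\delta$ everywhere. Then the affinity of this density with $\prod_j\varphi(s_j)$ is at least $1-I\delta/2$. This follows by induction on $m$: the term $u_1$ is constant, and integrating out $s_2,\dots,s_m$ and then $s_1$ gives at least
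$$\big(1-I(\delta-u_1^2)/2\big)_+\big(1-Iu_1^2/2\big)_+\ge1-I\delta/2.$$
Total variation is at most $\sqrt{2(1-\text{affinity})}$, so $\mathrm{TV}(Y,Y^0)\le\sqrt{I\delta}$.

In general, set $u_j$ to zero from the first index at which the running sum of squares exceeds $\delta$. This changes $Y$ with probability at most $D/\delta$. Taking $\delta=D^{2/3}$ gives $\mathrm{TV}(Y,Y^0)\le CD^{1/3}$, the case $D=0$ being trivial.

The constant choice $u_j=-z/m$ gives $\mathrm{TV}(Y^0,Y^0+z)\le|z|\sqrt{I/m}$. Average this over $z=Z$ and use $\mathrm{TV}(Y,Y+Z)\le2\,\mathrm{TV}(Y,Y^0)+\mathrm{TV}(Y^0,Y^0+Z)$. $\square$

We now come to the central lemma. Fix an invariant rule and $K>0$, and let $\kappa=K/(K+3)$. Let $\ln\rho$ be uniform on $[0,K]$ and independent of the $\xi_i$. Write $x_i=R_i(e)/\rho$ and $y_i=r_i/\rho$. Expectations now include $\rho$. The vector $b=\mathbb Ex$ is a unit allocation, and $d_i=d_i(b)=\mathbb Ey_i$.

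**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is $C_{\varepsilon,K}$, independent of the basin and the rule, such that each stream $P$ of length $\ell$ satisfies*
$$\sum_{i\in P}\operatorname{Var}x_i\ \ge\ \sum_{i\in P}\frac{\kappa a}{d_i+\varepsilon d_i^0}-\varepsilon S-C_{\varepsilon,K},\qquad\text{where } S=\ell^{1/3}+\sum_{i\in P}\mathbb E(x_i-1)^2.$$

*Proof.* The sum on the right is at most $a\ell$, so the constant covers streams of bounded length. It suffices to prove the inequality with an error $o(S)$ as $\ell\to\infty$. All estimates below are uniform in the basin and the rule.

Number the agents of $P$ as $1,\dots,\ell$. Let $\tau=\ell^{1/2}$ and $m=\lceil\ell^{3/5}\rceil$. Let $\mathcal G$ be the information given by $\rho$ and the inflows outside $P$. By upstream invariance, $\mathcal G$ determines what the tributaries deliver to $P$. Conditionally on $\mathcal G$, therefore,
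$$y_{j+1}=y_j-x_j+\xi_{j+1}+\text{constant},\tag{3}$$
where $x_j$ is a function of $y_j$, and $\xi_{j+1}$ is independent of $y_j$. Let $\mathsf H_j$ be the entropy of the conditional law of $y_j+Z$, and define
$$Q_j=\frac{\exp(2\,\mathbb E\mathsf H_j-1)}{2\pi}.$$

*Step 1. Keeping the flow concentrated requires variable awards.* Let $V_j=\operatorname{Var}(x_j\mid\mathcal G)$, and let $J_j$ be the Fisher information of the conditional law of $y_j-x_j+Z$. Apply Lemma 3(a) and (b) with $X=y_j-x_j$ and $X'=y_j$. For $j<\ell$,
$$\mathsf H_{j+1}-\mathsf H_j\ge aJ_j-\sqrt{V_jJ_j}-C\tau^{-3/2}\ge\frac a2J_j-\frac{V_j}{2a}-C\tau^{-3/2}.$$
Adding an independent variable does not lower entropy. Thus Lemma 3(c) and Jensen's inequality give $\mathbb EJ_j\ge1/Q_{j+1}$. Also $\mathbb EV_j\le\operatorname{Var}x_j$. Summing over $j$,
$$\sum_{j=1}^\ell\operatorname{Var}x_j\ge\sum_{j=2}^\ell\frac{a^2}{Q_j}-2a\,\mathbb E(\mathsf H_\ell-\mathsf H_1)-C\ell^{1/4}.$$
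By (3), $\mathbb E\operatorname{Var}(y_\ell\mid\mathcal G)\le2\ell(\sigma^2+S)$. Normal laws maximize entropy for a given variance, and $\mathsf H_1\ge\mathsf H(Z)$. Hence
$$2\,\mathbb E(\mathsf H_\ell-\mathsf H_1)\le\ln\big(1+2\ell(\sigma^2+S)/\tau\big).$$
As $\ell\le S^3$, we conclude that
$$\sum_{j=1}^\ell\operatorname{Var}x_j\ge\sum_{j=2}^\ell\frac{a^2}{Q_j}-o(S).\tag{4}$$

*Step 2. Stable awards at all scales require a concentrated flow.* Call $j$ *good* if $m<j\le\ell-m$ and
$$\sum_{s=j-m}^j\mathbb E(x_s-1)^2\le\ell^{-1/30}.$$
Let $v_j=\operatorname{Var}x_j+1/\ell$ and $\hat d_j=d_j+\varepsilon d_j^0$. We claim that, for large $\ell$, each good $j$ satisfies
$$Q_j\le v_j\hat d_j^{\,2}/\kappa^2.\tag{5}$$

Fix a good $j$. Since $d^0_j\ge\ell^{2/5}$, we have $\mathbb E|y_j+Z|\le d_j+\ell^{1/4}\le\hat d_j$ for large $\ell$. Extend the function $f_j$ in (1) by zero to negative arguments, and define
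$$W(x)=\min\Big\{\frac{(x-b_j)^2}{2v_j},\,\ln\ell\Big\},\qquad U_\rho(y)=W\Big(\frac{f_j(\rho y)}\rho\Big)+\frac{|y|}{\hat d_j}.$$
Note that $f_j(\rho y_j)/\rho=x_j$ and $\mathbb EW(x_j)\le1/2$.

Conditionally on $\mathcal G$ and $\xi_1,\dots,\xi_{j-m}$, equation (3) expresses $y_j$ as a constant plus $\sum_{s=j-m+1}^j\big(\xi_s-(x_{s-1}-1)\big)$. By Lemma 4 and Jensen's inequality, the conditional laws of $y_j$ and $y_j+Z$ have expected total variation distance $O(\ell^{-1/90})$. As $0\le W\le\ln\ell$, it follows that
$$\mathbb EU_\rho(y_j+Z)\le\tfrac12+o(1)+1.$$
Let $M(\rho)=\int_{\mathbb R}\exp(-U_\rho(y))\,dy$. Gibbs' inequality gives $\mathsf H_j\le\mathbb E[U_\rho(y_j+Z)\mid\mathcal G]+\ln M(\rho)$. Therefore
$$\mathbb E\mathsf H_j\le\tfrac32+o(1)+\ln\mathbb EM(\rho).\tag{6}$$

To bound $\mathbb EM(\rho)$, let $w(x)=\exp(-(x-b_j)^2/(2v_j))$ if $|x-b_j|\le\sqrt{2v_j\ln\ell}$, and $w(x)=0$ otherwise. Then $\exp(-W)\le1/\ell+w$. Since $j$ is good, $|b_j-1|\le\ell^{-1/60}$ and $v_j\le2\ell^{-1/30}$, so $w$ is supported within $o(1)$ of 1. Consequently, for every number $f\ge0$,
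$$\int_0^\infty w(f/\rho)\frac{d\rho}\rho\le\int_0^\infty w(x)\frac{dx}x\le(1+o(1))\sqrt{2\pi v_j}.\tag{7}$$
In words, a given award suits only a narrow range of scales. Substituting $r=\rho y$, we get
$$\mathbb EM(\rho)\le\frac{2\hat d_j}\ell+\frac1K\int_0^\infty\!\!\int_1^{\exp K}w\Big(\frac{f_j(r)}\rho\Big)\,\frac{\exp(-r/(\rho\hat d_j))}{\rho}\,\frac{d\rho}\rho\,dr.$$
The factor $\exp(-r/(\rho\hat d_j))/\rho$ is largest at the point of $[1,\exp K]$ nearest to $r/\hat d_j$. Splitting at $r=\hat d_j$ and $r=\hat d_j\exp K$, the integral of this maximum over $r$ is
$$\hat d_j\big(1-\exp(-1)\big)+\hat d_jK\exp(-1)+\hat d_j\exp(-1)=\hat d_j\big(1+K\exp(-1)\big).$$
Using (7) and $1/\ell=o(\sqrt{v_j})$, we obtain
$$\mathbb EM(\rho)\le(1+o(1))\sqrt{2\pi v_j}\;\hat d_j\,\frac{1+K\exp(-1)}K.$$
By (6), $Q_j\le(1+o(1))\,v_j\hat d_j^{\,2}\,(K+\exp(1))^2/K^2$. Since $\exp(1)<3$, this proves (5).

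*Step 3. Combining the bounds.* Average (4) with the inequality $\sum_j\operatorname{Var}x_j\ge\sum_{j\text{ good}}v_j-1$. By (5),
$$\sum_{j=1}^\ell\operatorname{Var}x_j\ge\sum_{j\text{ good}}\frac12\Big(v_j+\frac{\kappa^2a^2}{v_j\hat d_j^{\,2}}\Big)-o(S)\ge\sum_{j\text{ good}}\frac{\kappa a}{\hat d_j}-o(S).$$
The set $B$ of agents that are not good has at most $2m+(m+1)\ell^{1/30}S=O(\ell^{19/30}S)$ elements. By (2) and $S\ge\ell^{1/3}$,
$$\sum_{j\in B}\frac1{\hat d_j}\le\frac6\varepsilon|B|^{1/3}\le\frac C\varepsilon\,\ell^{19/90}S^{1/3}\le\frac C\varepsilon\,\ell^{-1/90}S=o(S).$$
These agents can therefore be added to the sum. $\square$

### Proof of Theorem 1

Let $\varepsilon\in(0,1)$. For the upper bound, let $b^*$ minimize $F$ and take $b=(1-\varepsilon)b^*+\varepsilon b^0$. By convexity and Lemma 1, $F(b)\le(1+C\varepsilon)A$. Since $d_i(b)\ge\varepsilon d_i^0$, (2) gives $\sum_id_i(b)^{-2}\le8k/\varepsilon^2$. Lemma 2 then yields $V^g\le(1+C\varepsilon)A+C_\varepsilon k$. Geometric rules are invariant, so $V\le V^g$.

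For the lower bound, take an invariant rule and use the notation of Lemma 5. Let
$$\bar L=\frac1K\int_0^KL(R,\exp s)\,ds=\sum_i(b_i-1)^2+\sum_i\operatorname{Var}x_i.$$
Summing Lemma 5 over the $k$ streams gives
$$(1+\varepsilon)\bar L\ge\sum_i(b_i-1)^2+\sum_i\frac{\kappa a}{d_i+\varepsilon d_i^0}-\varepsilon\Phi-C_{\varepsilon,K}k.$$
Let $b'=(1-\varepsilon)b+\varepsilon b^0$. Then $d_i(b')\ge(1-\varepsilon)(d_i+\varepsilon d_i^0)$. By convexity and (2), $\sum_i(b_i'-1)^2\le\sum_i(b_i-1)^2+6\varepsilon\Phi$. Using Lemma 1, we obtain
$$(1+\varepsilon)\bar L\ge(1-\varepsilon)\kappa F(b')-7\varepsilon\Phi-C_{\varepsilon,K}k\ge\Big((1-\varepsilon)\kappa-\frac{7\varepsilon}{c_1}\Big)A-C_{\varepsilon,K}k.\tag{8}$$
With $K=3/\varepsilon$, this gives $L(R)\ge\bar L\ge(1-C\varepsilon)A-C_\varepsilon k$. Rescaling $\varepsilon$ completes the proof. $\square$

### Proof of Theorem 2

The upper bound follows from Theorem 1, Lemma 1 and $k\le\Phi$.

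For the lower bounds, we may take $\rho_0=1$, because $e\mapsto R(\rho_0e)/\rho_0$ is also invariant. Fix $K$ and choose $\varepsilon$ small in (8). By Lemma 1,
$$\bar L\ge\tfrac12\kappa c_1\Phi-C_Kk.$$
A headwater has $x_i\le\xi_i$, so we also have $\bar L\ge c_0k$, with $c_0=\mathbb E(1-\xi)_+^2>0$. Hence $(1+C_K/c_0)\bar L\ge\kappa c_1\Phi/2$. Taking $K=1$ gives the bound on $V$. $\square$

### Proof of Theorem 3

We first show that $A=3(\pi a)^{2/3}n^{1/3}+O(1)$.

Let $b$ be a unit allocation and set $d_{n+1}=1=d_1$. Then $d_{i+1}-d_i=1-b_i$ for each $i\le n$. Let $\bar d=d_p$ be the largest disposable inflow, with $p\le n$. Define the decreasing function $\phi(s)=\sqrt{a/s-a/\bar d}$ on $(0,\bar d]$. For all $s,s'$ in this interval,
$$(s'-s)^2+\phi(s)^2\ge2\phi(s)(s'-s)\ge2\int_s^{s'}\phi.$$
Apply this to $(s,s')=(d_i,d_{i+1})$ for $i<p$, and to $(s,s')=(d_{i+1},d_i)$ for $i\ge p$. Since $\phi(d_p)=0$ and $\phi(d_{n+1})^2\le a$,
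$$F(b)\ge\frac{an}{\bar d}+4\int_1^{\bar d}\phi-a\ge\frac{an}{\bar d}+2\pi\sqrt{a\bar d}-8\sqrt a-a\ge3(\pi a)^{2/3}n^{1/3}-8\sqrt a-a.$$
The last step is the inequality of arithmetic and geometric means.

For the cycloid, $c'=(\pi\bar c/n)\cot(\omega/2)$. Thus $c$ is concave, $(c')^2=a/c-a/\bar c$, and $\int_0^n dt/c=2n/\bar c$. It follows that
$$\int_0^n\Big((c')^2+\frac ac\Big)dt=\frac{3an}{\bar c}=3(\pi a)^{2/3}n^{1/3}.$$
The function $q(t)=\min\{t,c(t)\}$ is concave, vanishes at $0$ and $n$, and has slope at most 1. So $b_i=1+q(i-1)-q(i)$ defines a unit allocation, with $d_i=1+q(i-1)$.

From $(c')^2\le a/c$ we get $c(t)^3\le9at^2/4$, so $q(t)=c(t)$ for $t\ge9a/4$. By the Cauchy–Schwarz inequality and the monotonicity of $c$ on each half of $[0,n]$,
$$\sum_i(b_i-1)^2\le\int_0^n(c')^2\,dt+O(1),\qquad\sum_i\frac1{d_i}\le\int_0^n\frac{dt}c+O(1).$$
This proves the estimate for $A$, and Theorem 1 gives the claims about $V$ and $V^g$.

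Finally, for $\omega\le\pi$ we have $t\le n\omega^3/(12\pi)$ and $c(t)\ge\bar c\,\omega^2/\pi^2$. By symmetry, $c(t)$ is at least a constant times $\min\{t,n-t\}^{2/3}$. Hence $\sum_id_i^{-2}=O(1)$, and Lemma 2 gives the claim about the cycloidal rule. $\square$

### Proof of Theorem 4

These rules are scale invariant, so take $\rho=1$.

For the first statement, let $\beta=1-\gamma$ and $D=\sum_{j=1}^{n-1}\beta^j$. The award of agent $i<n$ has mean $1-\beta^i$ and variance $\sigma^2\gamma(1-\beta^{2i})/(2-\gamma)$. The award of agent $n$ has mean $1+D$ and variance at most $\sigma^2(1+D)$. Thus $L\ge D^2$ and, uniformly in $\gamma$,
$$L=D^2+\frac{\sigma^2n\gamma}{2-\gamma}+O(1+D).$$
The sum $D$ decreases in $\gamma$, and $D=1/\gamma+O(1)$ for $\gamma\ge n^{-1/2}$. The choice $\gamma=(4/(\sigma^2n))^{1/3}$ therefore gives the stated loss.

An optimal $\gamma$ must then have $D=O(n^{1/3})$, which forces $\gamma\ge n^{-1/2}$ for large $n$. Its loss is at least
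$$\gamma^{-2}+\frac{\sigma^2n\gamma}2-O(n^{1/3})\ge3\Big(\frac{\sigma^2n}4\Big)^{2/3}-O(n^{1/3}).$$

For the second statement, let $i\le n/4$. Under $R^\delta$, its award has mean at most $\delta_i+1/3$ and variance at least $\sigma^2\delta_i^2$. It contributes at least $\sigma^2/9$ to the loss if $\delta_i\ge1/3$, and at least $1/9$ otherwise.

Under the serial rule, the variances sum to $\sigma^2\Psi$ and the means sum to $n$. The squared means sum to
$$\sum_{j,l=1}^n\frac1{n-\min\{j,l\}+1}=2n-\Psi.$$
The loss is therefore $n-\Psi+\sigma^2\Psi$. $\square$

### Proof of Theorem 5

It suffices to treat linear rivers. In a general basin, apply the rule separately to each stream, whose last agent passes nothing on. This preserves each axiom, and both the loss at a given scale and $\Psi$ add over streams.

*Statement 1.* Let $\Pi(e)$ be the vector of slopes of the greatest convex minorant of the cumulative inflows. It is a nondecreasing allocation, and it increases only after agents with no outflow. Summation by parts gives $\langle\Pi(e),x-\Pi(e)\rangle\ge0$ for every allocation $x$. So $\Pi(e)$ is the unique allocation minimizing $\sum_ix_i^2$, and hence $\sum_i(x_i-\rho)^2$ for every $\rho$.

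This rule is scale invariant. It satisfies partial-implementation invariance, because the tail of an optimal allocation is optimal in the residual problem.

The map $\Pi$ is isotonic regression, which commutes with adding a constant. Soloff et al. (2019) prove that $\mathbb E\|\Pi(\zeta)\|^2=\sigma^2\sum_{j=1}^n1/j$ whenever $\zeta$ has independent, identically distributed coordinates with mean 0 and variance $\sigma^2$. Hence $L(\Pi)=\sigma^2\Psi$.

*Statements 2 and 3.* Our rules imitate the drift of a Brownian excursion. Let $\Gamma=8(2+\sigma^2)$ and $n_i=n-i+1$. Agent $n$ receives $r_n$, and each agent $i<n$ receives
$$\frac{r_i}{n_i}+\psi(m_i,r_i),\qquad\psi(m,r)=\begin{cases}m-\Gamma m^2/r&\text{if }r>\Gamma m,\\0&\text{otherwise.}\end{cases}$$
As $0\le\psi(m,r)\le r/(4\Gamma)$, this award lies in $[0,2r_i/3]$. With $m_i=(e_1+\dots+e_i)/i$, the rule satisfies scale invariance and upstream invariance. With $m_i=\rho_0$, it has the form (1). By homogeneity of $\psi$, we may take $\rho=\rho_0=1$ in both cases.

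Let $p_i=1-\psi(1,r_i)=\min\{1,\Gamma/r_i\}$ and $\eta_i=\psi(m_i,r_i)-\psi(1,r_i)$. The function $\psi$ is 1-Lipschitz in $m$, so $\mathbb E\eta_i^2\le\sigma^2/i$. With $w_i=r_i/n_i+\eta_i$, we have for $i<n$
$$x_i-1=w_i-p_i,\qquad r_{i+1}=r_i+p_i-w_i+(\xi_{i+1}-1).$$
We bound the contributions of $w_i$ and $p_i$ in turn.

Let $Y_i=\mathbb Er_i^2$. Since $r_ip_i\le\Gamma$,
$$Y_{i+1}\le(1-1/n_i)^2Y_i+2\Gamma+2\sigma\sqrt{Y_i/i}+2+3\sigma^2.$$
Choose $C_1\ge1+\sigma^2$ with $2\Gamma+2\sigma\sqrt{C_1}+2+3\sigma^2\le C_1/2$. As $(n_i-1)^2/n_i\le n_i-3/2$ for $n_i\ge2$, induction gives $Y_i\le C_1\min\{i,n_i\}$. Therefore $Y_n\le C_1$ and $\sum_{i<n}\mathbb Ew_i^2\le C\Psi$.

Next, let $\Delta_i=(r_{i+1}-r_i)/(r_i+\Gamma)\ge-2/3$. Note that
$$\frac{p_i}{2\Gamma}\le\frac1{r_i+\Gamma}\le\frac{p_i}\Gamma,\qquad p_i|w_i|\le\frac{p_i^2}8+2w_i^2.$$
These inequalities give
$$\Gamma\,\mathbb E\Delta_i\ge\mathbb E\Big[\frac38p_i^2-2w_i^2\Big],\qquad\Gamma\,\mathbb E\Delta_i^2\le\frac{\mathbb E[(2+\sigma^2)p_i^2+2w_i^2]}\Gamma\le\mathbb E\Big[\frac18p_i^2+w_i^2\Big].$$
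For $\Delta\ge-2/3$, we have $\ln(1+\Delta)\ge\Delta-\Delta^2$. Summing over $i<n$,
$$\sum_{i<n}\mathbb E\Big[\frac14p_i^2-3w_i^2\Big]\le\Gamma\,\mathbb E\ln\frac{r_n+\Gamma}{r_1+\Gamma}\le\mathbb Er_n\le\sqrt{C_1}.$$
Hence $\sum_{i<n}\mathbb Ep_i^2\le C\Psi$. The loss at this scale is at most $2\sum_{i<n}\mathbb E(p_i^2+w_i^2)+Y_n+1\le C\Psi$. $\square$

## References

Ambec, S., Dinar, A., McKinney, D. (2013). Water sharing agreements sustainable to reduced flows. *Journal of Environmental Economics and Management* 66.

Ambec, S., Sprumont, Y. (2002). Sharing a river. *Journal of Economic Theory* 107.

Berry, R., Gallager, R. (2002). Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory* 48.

Dietzenbacher, B., Tamura, Y., Thomson, W. (2024). Partial-implementation invariance and claims problems. *Social Choice and Welfare* 63.

Gordon, W. (1977). A minimizing property of Keplerian orbits. *American Journal of Mathematics* 99.

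Hougaard, J., Moreno-Ternero, J., Tvede, M., Østerdal, L. (2017). Sharing the proceeds from a hierarchical venture. *Games and Economic Behavior* 102.

Kilgour, D., Dinar, A. (2001). Flexible water sharing within an international river basin. *Environmental and Resource Economics* 18.

Klemeš, V. (1979). Storage mass-curve analysis in a systems-analytic perspective. *Water Resources Research* 15.

Martínez, R., Moreno-Ternero, J. (2024). Fair allocation of riparian water rights. arXiv:2407.14623.

Martínez, R., Moreno-Ternero, J. (2026a). The geometric adjudication of water rights in international rivers. arXiv:2601.04150.

Martínez, R., Moreno-Ternero, J. (2026b). On the fair abatement of riparian pollution. arXiv:2603.04345.

Onyeze, C., Sinclair, S., Hssaine, C., Banerjee, S. (2025). Sequential fair allocation with replenishments: a little envy goes an exponentially long way. arXiv:2508.21753.

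Otto, F., Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173.

Shaviv, D., Özgür, A. (2016). Universally near optimal online power control for energy harvesting nodes. *IEEE Journal on Selected Areas in Communications* 34.

Soloff, J., Guntuboyina, A., Pitman, J. (2019). Distribution-free properties of isotonic regression. *Electronic Journal of Statistics* 13. arXiv:1812.04249.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

Witsenhausen, H. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control* 6.
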